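# The Limits of Realignment in Streaming Spectral Clustering

Claude

*Autonomous unpublished manuscript*

***Abstract*—The streaming spectral clustering algorithm of Yoo, Huang and Kasiviswanathan embeds each batch with the eigenvectors current at its arrival, discards the batch, and later realigns the stored coordinates. We determine how well this design can work with exact eigenvectors and the best possible realignment. Consider two clusters and a nonnegative, positive semidefinite affinity matrix. Suppose that at every time, relative to its top eigenvalue, its second eigenvalue is at least $\alpha$ and its third is at most $\beta<\alpha$. Let $\phi=\min\{\pi/2,\ \beta\ln(1/\beta)/(2\pi\alpha)\}$. As $\alpha\to0$, the worst-case embedding error is $(1+o(1))\sin\phi$. On streams that the batch method clusters almost perfectly, the best worst-case misclassification rate is $\frac12\sin^2\phi+o(1)$. For $\alpha\le\beta\ln(1/\beta)/\pi^2$ this is the rate of random guessing, although the eigenvalue ratio $\alpha/\beta$ can be arbitrarily large. The upper bounds do not depend on the dimension or the stream length. We also show that refreshing the eigenvectors less often reduces the embedding error to $O(\beta/\alpha)$.**

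## I. Introduction

Spectral clustering embeds a dataset using the top eigenvectors of its normalized affinity matrix [2]. In a stream these eigenvectors keep changing, and old points are no longer available to be embedded again. Yoo *et al.* [1] embed each batch on arrival and then *realign* the stored coordinates as the basis moves. Their main guarantee [1, Theorem 3.5] says that a sketch nearly reproduces the exact arrival-time embedding of the newest batch. It leaves open whether these pieces can be assembled into an embedding of the whole stream.

One could try to improve the algorithm with a better sketch, better degree estimates, or a better alignment rule. We find the limit of all such improvements. We allow exact eigenvectors, and we let the realignment use the full covariance matrix of every prefix.

Suppose that in every prefix, relative to the top eigenvalue, the $k$th eigenvalue is at least $\alpha$ and the next is at most $\beta<\alpha$. A single change of basis then costs at most $\beta/\alpha$ (Lemma 3.8). For the whole stream, the relevant quantity is the larger angle

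$$\phi=\min\Big\{\frac\pi2,\ \frac{\beta\ln(1/\beta)}{2\pi\alpha}\Big\}.$$

We prove the following, as $\beta\to0$.

(a) **Lower bound** (Theorem 3.6). For $k=2$ and $\alpha\le1/2$, there are cosine-kernel streams of nonnegative unit vectors on which every linear realignment has error at least $(1-o(1))\sin\phi$. Every rule that labels points from their arrival embeddings, linear or not, can be forced to misclassify a fraction $\frac12\sin^2\phi-o(1)$. On these streams the degree approximation of [1] is exact, and the batch method is almost perfect on every prefix.

(b) **Upper bound** (Theorem 3.10). For nonnegative positive semidefinite affinities, both bounds in (a) are optimal, including the constants, when $\alpha\to0$. For every fixed $k$ and every $\alpha$, the best linear realignment has error at most $(1+o(1))\sqrt{2k}\,\phi$.

(c) **Lazy updates** (Theorem 3.11). If the exact basis is refreshed only when the $k$th eigenvalue doubles, the best linear realignment has error $O(\beta/\alpha)$.

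The logarithm arises because arrival embeddings are governed by a Cholesky factor. That factor can rotate a vector through a large angle even when the factored matrix is close to the identity. General bounds on this effect grow with the number of batches. The main step of our upper bound uses nonnegativity to replace that number by $O(1/\beta)$.

## II. Background

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $\mathbb I$ for the identity. For matrices, $|F|$ and $\le$ are entrywise, and $\preceq$ is the semidefinite order. A vector or matrix written as $O(x)$ has norm $O(x)$.

### A. Arrival Embeddings

The stream has $n$ points in batches $Y_1,\dots,Y_T$, and $n_{[t]}$ points have arrived by time $t$. The algorithm of [1] assigns each new point $\mathbf y$ the *frozen degree* $\langle\mathbf y,\mathbf s_t\rangle/\|\mathbf s_t\|$, where $\mathbf s_t$ is the sum of the points so far. It divides $\mathbf y$ by the square root of this number. Let $Z$ have the rescaled points as columns, and let $G=Z^\top Z$. As in [1], the benchmark is the batch embedding of $Z$.

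Let $E_t$ be the coordinate projection of $\mathbf R^n$ onto batch $t$, and let $\Pi_t=E_1+\dots+E_t$. The covariance $A_t=Z\Pi_tZ^\top$ has eigenvalues $\lambda_1(t)\ge\lambda_2(t)\ge\cdots$, each nondecreasing in $t$. Let $\Lambda_t$ and $U_t$ hold its top $k$ eigenvalues and eigenvectors, with signs and ties resolved from $A_t$ alone. Then

$$V_t=\Pi_tZ^\top U_t\Lambda_t^{-1/2}$$

holds the top $k$ eigenvectors of $\Pi_tG\Pi_t$. The *arrival embedding* of batch $t$ is $X_t=E_tV_t$. This is the target approximated in [1, Theorem 3.5].

*Definition 2.1:* Let $0<\beta<\alpha\le1$. A stream is a *$(k,\alpha,\beta)$-stream* if $G\ge0$ entrywise and, for every $t$,

$$\lambda_k(t)\ge\alpha\lambda_1(t)>0,\qquad\lambda_{k+1}(t)\le\beta\lambda_1(t).$$

Nonnegativity holds for the cosine kernel on nonnegative data, and for the exact Gaussian kernel viewed in its feature space.

Put $L=\ln(1/\beta)$ and $\eta=\beta/\alpha$, so that $\phi=\min\{\pi/2,\eta L/(2\pi)\}$. Asymptotic statements are for fixed $k$ and $\beta\to0$, uniformly in $\alpha$ and in the stream.

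### B. Realignment

A *linear realignment* multiplies each $X_t$ on the right by an arbitrary matrix. Products of the alignment matrices of [1] are examples. Every resulting column lies in

$$\mathcal X=\Big\{\sum_tX_t\mathbf c_t:\ \mathbf c_t\in\mathbf R^k\Big\}.$$

The least spectral-norm error with which a linear realignment can reproduce $V_T$ is therefore

$$\mathrm{err}=\max\{\mathrm{dist}(\mathbf v,\mathcal X):\ \mathbf v\in\mathrm{span}\,V_T,\ \|\mathbf v\|=1\}.$$

Squared distances to $\mathcal X$ add over batches.

A *decoder* is any randomized rule that labels the points given $X_1,\dots,X_T$ and $A_1,\dots,A_T$. This covers row normalization, micro-clusters and K-means. Misclassification is counted up to exchanging the two cluster names.

## III. Limits of Realignment

We first collect facts about triangular factors. We then construct the hard stream, prove the matching upper bound, and analyze lazy updates.

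### A. Triangular Factors

Let $\mathcal P$ partition an index set into $q$ consecutive intervals, called cells. For a cell $I$, let $E_I$ project onto $I$, and let $\Pi_I$ project onto $I$ and all earlier cells. For a complex matrix $F$ with $\|F\|<1$, define

$$M_{\mathcal P}(F)=\sum_{I\in\mathcal P}E_I(\mathbb I-\Pi_IF\Pi_I)^{-1},\qquad K_{\mathcal P}(F)=M_{\mathcal P}(F)(\mathbb I-F).$$

Call a matrix *unit upper* if it is block upper triangular with identity diagonal blocks. For block lower triangular $M$, the product $M(\mathbb I-F)$ is unit upper exactly when $E_IM\Pi_I(\mathbb I-F)\Pi_I=E_I$ for all $I$. This holds exactly when $M=M_{\mathcal P}(F)$. We refer to this fact as *uniqueness*.

We also have $E_I(K_{\mathcal P}(F)-\mathbb I)=-E_I(\mathbb I-\Pi_IF\Pi_I)^{-1}F(\mathbb I-\Pi_I)$. So if $|F|$ has norm below 1, Neumann series give

$$|M_{\mathcal P}(F)-\mathbb I|\le\sum_{l\ge1}|F|^l,\qquad|K_{\mathcal P}(F)-\mathbb I|\le\sum_{l\ge1}|F|^l.\tag{1}$$

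*Lemma 3.1:* Let $\|F\|\le\epsilon\le1/4$. For $I\in\mathcal P$, let $P$ be the set of earlier indices, and put $F^I=F_{II}+F_{IP}(\mathbb I-F_{PP})^{-1}F_{PI}$. If $\mathcal Q$ refines $\mathcal P$, then

$$M_{\mathcal Q}(F)=\Big(\bigoplus_{I\in\mathcal P}K_{\mathcal Q}(F^I)\Big)M_{\mathcal P}(F).\tag{2}$$

Moreover, $M_{\mathcal P}(F)$ and $K_{\mathcal P}(F)$ are within $(1+2\epsilon)^{1+\lceil\log_2q\rceil}-1$ of $\mathbb I$.

*Proof:* By Schur complementation, the diagonal blocks of $M_{\mathcal P}(F)$ are $(\mathbb I-F^I)^{-1}$. The right side of (2) thus has diagonal blocks $M_{\mathcal Q}(F^I)$, so it is lower triangular for $\mathcal Q$. Its product with $\mathbb I-F$ is unit upper for $\mathcal Q$. Uniqueness gives (2).

For the one-cell partition, $K=\mathbb I$ and $\|M-\mathbb I\|\le2\epsilon$. We reach $\mathcal P$ from it in $\lceil\log_2q\rceil$ rounds of splitting cells in two. Since $\|F^I\|\le\epsilon/(1-\epsilon)$, each round multiplies $M$ and $K$ by a matrix within $\epsilon/(1-2\epsilon)\le2\epsilon$ of $\mathbb I$. ■

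The next lemma supplies the constant $1/(2\pi)$. Its first step is the classical bound for triangular truncation [4], [5].

*Lemma 3.2:* Let $F$ be real with $0\preceq F\preceq\epsilon\mathbb I$ and $\epsilon<1$, and let $M=M_{\mathcal P}(F)$. For real $\mathbf x\ne0$, we have $\|M\mathbf x\|\ge\|\mathbf x\|$ and

$$\angle(\mathbf x,M\mathbf x)\le\frac{\epsilon}{(1-\epsilon)^2}\Big(\frac{\ln q}{2\pi}+2\Big).$$

*Proof:* Put $\vartheta_j=(2j-1)\pi/q$ for $1\le j\le q$. For integers $|d|<q$,

$$\frac1q\sum_j\cot(\vartheta_j/2)\,e^{\mathrm id\vartheta_j}=\mathrm i\,\mathrm{sgn}(d).$$

The real part vanishes by symmetry. For the imaginary part with $d>0$, use $\cot(\vartheta/2)\sin d\vartheta=1+2\sum_{l=1}^{d-1}\cos l\vartheta+\cos d\vartheta$, together with $\sum_j\cos l\vartheta_j=0$ for $0<l<q$.

Let $\mathcal S$ multiply block $(l,l')$ of a matrix by $\mathrm{sgn}(l-l')$. The identity writes $\mathcal S$ as a combination of conjugations by diagonal unitaries. Hence

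$$\|\mathcal S\|\le\frac1q\sum_j|\cot(\vartheta_j/2)|\le\frac2\pi(\ln q+2).$$

The block lower triangular part of a matrix $C$ is $\mathrm{low}(C)=\frac12(C+\mathrm{blockdiag}\,C+\mathcal SC)$. If $C\succeq0$, we may subtract $\frac12\|C\|\mathbb I$ before applying $\mathcal S$. This gives

$$\|\mathrm{low}(C)\|\le\Big(\frac{\ln q}{2\pi}+2\Big)\|C\|.\tag{3}$$

For $0\le s\le1$, write $M_s=M_{\mathcal P}(sF)$ and $K_s=K_{\mathcal P}(sF)$. The matrix $D_s=M_s(\mathbb I-sF)M_s^\top=K_sM_s^\top$ is symmetric and block upper triangular. It is therefore the block diagonal of $M_s$, and $\mathbb I\preceq D_s\preceq(1-\epsilon)^{-1}\mathbb I$. In particular $M_sM_s^\top\succeq\mathbb I$, which proves the first claim.

Differentiating in $s$ gives $\dot K_sK_s^{-1}=\dot M_sM_s^{-1}-M_sFM_s^\top D_s^{-1}$. The left side is strictly block upper triangular, so

$$\dot M_sM_s^{-1}=\mathrm{low}(M_sFM_s^\top)D_s^{-1}.$$

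Here $0\preceq M_sFM_s^\top\preceq\frac{\epsilon}{1-\epsilon}D_s$. The angular speed of $M_s\mathbf x$ is at most $\|\dot M_sM_s^{-1}\|$. Apply (3) and integrate over $s$. ■

Each batch sees slightly different eigenvalues. The following lemma handles this variation.

*Lemma 3.3:* Let $f$ be a matrix-valued function analytic near the disc $|z|\le3$, and let $g_t=\max_{|z|\le2}\|E_tf'(z)\|_F$. Then $\sum_tg_t^2\le9\max_{|z|=3}\|f(z)\|_F^2$.

*Proof:* By Cauchy's formula and Cauchy–Schwarz, $g_t^2$ is at most 9 times the mean of $\|E_tf\|_F^2$ on $|z|=3$. Sum over $t$. ■

### B. Hard Stream Construction

Let $k=2$ and $\alpha\le1/2$. If $\eta L>\pi^2$, increase $\alpha$ to $\beta L/\pi^2$. This leaves $\phi$ unchanged and only shrinks the class of streams. We may therefore assume $\phi=\eta L/(2\pi)$ and $\eta=O(1/L)$. Set

$$J=\lceil L\rceil,\qquad r=\lfloor1/(\beta J^4)\rfloor,\qquad w=4J^2r,\qquad\rho^2=\beta w/4\le J^{-2}.$$

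**A Small Matrix with a Large Rotation.** Let $M$ refer to the partition of $\{1,\dots,r\}$ into singletons.

*Lemma 3.4:* There is a Hermitian $r\times r$ matrix $H$ with $0\preceq H\preceq\mathbb I$ and

$$\|M(\eta H)\mathbf 1-e^{\mathrm i\phi}\mathbf 1\|=O(\eta\ln L)\sqrt r.$$

*Proof:* Let $B$ be lower triangular, with $B_{ll}=1/4$ and $B_{ll'}=\mathrm i/(2\pi(l-l'))$ for $l>l'$. Hilbert's inequality [6] states that the matrix with entries $1/(l-l')$ and zero diagonal has norm at most $\pi$. Thus $0\preceq B+B^*\preceq\mathbb I$. It follows that $\|e^{-sB}\|\le1$ and $\|e^{sB}\|\le e^{s/2}$ for $s\ge0$. Define

$$H=\frac1\eta\int_0^\eta e^{-sB}(B+B^*)e^{-sB^*}\,ds.$$

Then $0\preceq H\preceq\mathbb I$ and $\mathbb I-\eta H=e^{-\eta B}e^{-\eta B^*}$. By uniqueness, $M(\eta H)=e^{\eta/4}e^{\eta B}$.

Put $\omega=\ln r/(2\pi)$. Entry $l$ of $B\mathbf 1-\mathrm i\omega\mathbf 1$ is $O(1+\ln(r/l))$, so this vector has norm $O(\sqrt r)$. Therefore

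$$e^{\eta B}\mathbf 1-e^{\mathrm i\eta\omega}\mathbf 1=\int_0^\eta e^{\mathrm i(\eta-s)\omega}e^{sB}(B\mathbf 1-\mathrm i\omega\mathbf 1)\,ds=O(\eta\sqrt r).$$

Finally, $\eta\omega=\phi-O(\eta\ln L)$ and $e^{\eta/4}=1+O(\eta)$. ■

**Layout.** A *group* has $2J$ points labeled $+1$ and $2J$ points labeled $-1$. They are paired into *twins* of equal label. The stream has segments $j=0,\dots,J-1$, each with $w$ points, so $n=Jw\le1/\beta$. Segment 0 is a single batch of $rJ$ groups. Every other segment has $r$ batches of $J$ groups. Let $\boldsymbol\sigma\in\{\pm1\}^n$ be the label vector, and let $\hat{\boldsymbol\sigma}_t$ be $E_t\boldsymbol\sigma$ scaled to unit length.

A *group vector* is the restriction of $\boldsymbol\sigma$ to one group, scaled to unit length. For each $t>1$, take a unit vector $\boldsymbol\psi_t\perp\hat{\boldsymbol\sigma}_t$ in the span of the group vectors of batch $t$. We specify it later.

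**Affinity Matrix.** Identify $\mathbf C^r$ with $\mathbf R^{2r}$, so that $H$ is a real symmetric operator. For $j\ge1$, define a real isometry $\Psi_j:\mathbf C^r\to\mathbf R^n$ as follows. If $t$ is the $l$th batch of segment $j$, then $\Psi_j\mathbf e_l=\hat{\boldsymbol\sigma}_t$ and $\Psi_j(\mathrm i\mathbf e_l)=\boldsymbol\psi_t$. Put

$$N^0=\sum_{j\ge1}\beta jw\,\Psi_jH\Psi_j^\top.$$

The projection onto the span of all group vectors has diagonal $1/(4J)$, so $N^0_{pp}\le\rho^2$. Twins have equal diagonal entries. We equalize the whole diagonal by setting

$$N=N^0+\sum_{\text{twins }\{p,p'\}}(\rho^2-N^0_{pp})(\mathbf e_p-\mathbf e_{p'})(\mathbf e_p-\mathbf e_{p'})^\top.$$

The added term has norm at most $\beta w/2$ and annihilates vectors that are constant on twins. Up to scaling, our affinity matrix is

$$W=\mathbf 1\mathbf 1^\top+\alpha\boldsymbol\sigma\boldsymbol\sigma^\top+N.$$

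*Lemma 3.5:* For every choice of the $\boldsymbol\psi_t$, the matrix $W/(1+\alpha+\rho^2)$ is the Gram matrix of nonnegative unit vectors. They form a $(2,\alpha,\beta)$-stream. All frozen degrees are equal, and in each prefix all true degrees are equal. The two columns of $V_t$ are proportional to

$$\Pi_t\mathbf 1\qquad\text{and}\qquad\big(\mathbb I-\Pi_tN\Pi_t/\nu_t\big)^{-1}\Pi_t\boldsymbol\sigma,\tag{4}$$

where $\nu_t\in[\alpha n_{[t]},(\alpha+\beta)n_{[t]}]$ does not depend on the choice of the $\boldsymbol\psi$'s.

*Proof:* We use a randomized Hadamard rotation, as in [7]. Let $m$ be the least power of two with $m\ge n+2$. Write $N$ as the Gram matrix of vectors in $\mathbf R^{m-2}$, each of norm $\rho$. Flip each coordinate axis by an independent random sign. Prepend $(1,\sqrt\alpha\,\sigma_p)$ to vector $p$, and multiply by a $\pm1$ Hadamard matrix whose first column is $\mathbf 1$. The resulting Gram matrix is $mW$.

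Each coordinate equals $1\pm\sqrt\alpha$ plus a random signed sum. By Hoeffding's inequality, that sum is below $-1/4$ with probability at most $e^{-J^2/32}$. There are $nm=e^{O(L)}$ coordinates, and $1-\sqrt\alpha>1/4$. So some choice of signs makes all coordinates positive. Scale the vectors to unit length.

The matrix $\Pi_tW\Pi_t$ has eigenvector $\Pi_t\mathbf 1$ with eigenvalue $n_{[t]}$. Hence the true degrees in a prefix agree, and every frozen degree is $(1+\alpha+\rho^2)^{-1/2}$. In particular, $G$ is a multiple of $W$.

For $t$ in segment $j$, we have $\|\Pi_tN\Pi_t\|\le\beta w\max\{j,1/2\}<\beta n_{[t]}$. By Weyl's inequalities, the second eigenvalue $\nu_t$ of $\Pi_tW\Pi_t$ lies in the stated interval, and the third is below $\beta n_{[t]}$. The eigenvector equation gives (4).

Finally, the matrix of $\alpha\boldsymbol\sigma\boldsymbol\sigma^\top+N^0$ in the orthonormal system $\{\hat{\boldsymbol\sigma}_t,\boldsymbol\psi_t\}$ is fixed. The twin term acts on the orthogonal complement, with smaller eigenvalues. So $\nu_t$ does not depend on the $\boldsymbol\psi$'s. ■

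*Theorem 3.6:* Let $\beta<\alpha\le1/2$, with $\beta$ sufficiently small. There is a cosine-kernel $(2,\alpha,\beta)$-stream of at most $1/\beta$ nonnegative unit vectors, with balanced labels $\boldsymbol\sigma$, such that:

1. At every time, $\Pi_tG\Pi_t/\lambda_1(t)$ is the true normalized affinity matrix of the prefix. Its second eigenvector is within $O(1/L)$ of $\pm\Pi_t\boldsymbol\sigma/\sqrt{n_{[t]}}$, so its signs misclassify only an $O(L^{-2})$ fraction of the prefix.
2. $\mathrm{err}\ge(1-o(1))\sin\phi$.
3. If each batch is shuffled uniformly at random, every decoder misclassifies an expected fraction at least $\frac12\sin^2\phi-o(1)$.

*Proof:* By (4), the second eigenvector is within $O(\eta)$ of $\pm\Pi_t\boldsymbol\sigma/\sqrt{n_{[t]}}$. Together with Lemma 3.5, this proves part 1.

Let $t$ be the $l$th batch of segment $j\ge1$. Put $z_t=\alpha jw/\nu_t$, so that $0\le1-z_t\le1/j+\eta$. By (4), the second column of $X_t$ is proportional to $\Psi_j(\xi_t\mathbf e_l)$, where

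$$\xi_t=\big(M(z_t\eta H)\mathbf 1\big)_l.$$

Write $\xi_t=|\xi_t|e^{\mathrm i\theta_t}$, with $\theta_t=\pi/2$ if $\xi_t=0$, and put $\theta_1=0$. That column is then a multiple of

$$\mathbf x_t=\cos\theta_t\,\hat{\boldsymbol\sigma}_t+\sin\theta_t\,\boldsymbol\psi_t.$$

The angles $\theta_t$ do not depend on the $\boldsymbol\psi$'s.

By Lemma 3.1, $f(z)=(M(z\eta H)-\mathbb I)\mathbf 1$ has norm $O(\phi\sqrt r)$ on $|z|\le3$. Lemmas 3.3 and 3.4 therefore bound the root mean square of $|\xi_t-e^{\mathrm i\phi}|$ over segment $j$ by $O(\eta\ln L+\phi/j)$. Also, $|\sin\theta_t-\sin\phi|\le2|\xi_t-e^{\mathrm i\phi}|$. Let $\chi$ be the average of $\sin^2\theta_t$ over all points. Combining the $J$ segments gives

$$\sqrt\chi=\sin\phi+O(\phi/\sqrt L).\tag{5}$$

Both $\hat{\boldsymbol\sigma}_t$ and $\boldsymbol\psi_t$ are orthogonal to $E_t\mathbf 1$, so $\mathrm{dist}(\boldsymbol\sigma/\sqrt n,\mathcal X)=\sqrt\chi$. Passing to the final second eigenvector costs $O(\eta)=O(\phi/L)$. This proves part 2.

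We now choose $\boldsymbol\psi_t$. Let $d=\min\{J,\lfloor J\cos^2\theta_t\rfloor+2\}$. Unit vectors in the span of $d$ group vectors of batch $t$ attain every inner product with $\hat{\boldsymbol\sigma}_t$ in $[-\sqrt{d/J},\sqrt{d/J}]$. Choose one with inner product $\cos\theta_t$. It equals $\mathbf x_t$ for a suitable $\boldsymbol\psi_t$.

Call the other $J-d$ groups *erased*. All erased points of a batch have the same arrival embedding. In total, at least $(\chi-2/J)n$ points are erased.

Shuffling changes no $A_t$. Reveal to the decoder the position of every point that is not erased. In each batch, the labels of the remaining positions are still a uniformly random balanced string, independently across batches. If $n'$ points are erased, the decoder's number of mistakes on them has conditional mean $n'/2$ and variance $O(n)$. Even after exchanging cluster names, its expected number of mistakes is at least $n'/2-O(\sqrt n)$. Now (5) gives part 3. ■

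**Consequence for the Algorithm of [1].** Frequent Directions [3] is exact when its sketch size $\ell$ exceeds the rank of the data. Padding with zero coordinates makes this hold for the recommended $\ell=\sqrt m$. The algorithm then computes each $X_t$ without error, and part 3 applies to its output.

Keeping any fixed number $\kappa>2$ of eigenvectors does not help. Before the Hadamard rotation, replace each point by $2^{\kappa-2}$ copies, with extra coordinates ranging over $\{\pm\sqrt\beta\}^{\kappa-2}$. The margin in Lemma 3.5 keeps the vectors nonnegative. This adds $\kappa-2$ eigenvalues equal to $\beta\lambda_1(t)$, which exceed all remaining ones. Their eigenvectors reveal only the extra signs, so the proof of part 3 applies within each sign pattern.

### C. Nonnegative Affinities

Applied to the partition into batches, Lemma 3.2 would lose a factor $\ln T$. We now remove the dependence on $T$.

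*Proposition 3.7:* Assume $\eta L\le\pi^2$. Let $G\succeq0$ be entrywise nonnegative with $\|G\|=1$. Write $G=S+N$, where $S$ is its top-$k$ spectral part, and suppose $\|N\|\le\beta$. For any partition $\mathcal B$ into batches, let $M(z)=M_{\mathcal B}(zN/\alpha)$. Then:

1. $\|M(z)-\mathbb I\|=O(\phi)$ for complex $|z|\le3$.
2. For $z\in[0,1]$ and real $\mathbf x$, some $\gamma\in[-1,1]$ satisfies
$$\|\mathbf x-\gamma M(z)\mathbf x\|\le(\sin(z\phi)+O(\eta))\|\mathbf x\|.$$

*Proof:* Put $F=zN/\alpha$, so that $\|F\|\le3\eta$. We will find a partition $\mathcal P_1$ with $O(1/\beta)$ cells such that

$$M_{\mathcal B}(F)=(\mathbb I+O(\eta))\,M_{\mathcal P_1}(F).\tag{6}$$

Part 1 then follows from Lemma 3.1. For part 2, let $\gamma M_{\mathcal P_1}(F)\mathbf x$ be the projection of $\mathbf x$ onto the line through $M_{\mathcal P_1}(F)\mathbf x$. By Lemma 3.2, $|\gamma|\le1$ and the angle is at most $z\phi+O(\eta)$. It remains to prove (6).

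*Step 1: A hierarchy of partitions.* Suppose the batches carry nonnegative weights of total $R$. Greedy grouping gives at most $2R+1$ intervals, each of which is a single batch or has weight at most 1. Call an interval *composite* if it contains more than one batch.

Let $\hat G=G+|S|=N+S+|S|$. Since $G\ge0$, we have $|N|\le\hat G$.

For the first grouping, give batch $t$ the weight $\mathrm{tr}(E_tS)/\beta$. The total is at most $k/\beta$. On a composite interval $I$, we get $\|S_{II}\|_F\le\mathrm{tr}\,S_{II}\le\beta$, and hence $\|\hat G_{II}\|\le3\beta$.

For the $p$th grouping, $p\ge2$, use the weights $\|(\hat G^p-N^p)E_t\|_F^2/\beta^{2p}$. Expanding the power gives $\|\hat G^p-N^p\|_F\le(\beta+2\sqrt k)^p$, so the total is at most $(3k/\beta)^{2p}$. On a composite interval, $\|(\hat G^p)_{II}\|\le2\beta^p$.

Let $\mathcal P_p$ use all cut points of the first $p$ groupings, together with the ends of the first $p$ batches. These partitions are nested and eventually equal $\mathcal B$. They satisfy $|\mathcal P_1|=O(1/\beta)$ and $\log|\mathcal P_p|=O(pL)$. On each composite cell $I$ of $\mathcal P_p$, we have $\|(|F|^p)_{II}\|\le3(3\eta)^p$. Hence the nonnegative matrix

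$$\Delta=\sum_{p\ge1}\ \sum_{I\in\mathcal P_p\text{ composite}}E_I|F|^pE_I$$

has norm $O(\eta)$. So does $\bar\Delta=\sum_{l\ge1}\Delta^l$.

*Step 2: One refinement.* By (2), $M_{\mathcal B}(F)=\cdots K_2K_1M_{\mathcal P_1}(F)$, where

$$K_p=\bigoplus_{I\in\mathcal P_p}K_{\mathcal P_{p+1}}(F^I).$$

The block of $K_p$ on a single batch is the identity. On a composite cell $I$, expand

$$F^I=F_{II}+\sum_{l\ge0}F_{IP}F_{PP}^lF_{PI},$$

and let $\tilde F$ be the sum of the terms of degree at most $p$ in $F$. The term of degree $d\le p$ is dominated entrywise by $(|F|^d)_{II}$, and $I$ lies in a composite cell of $\mathcal P_d$. Thus

$$|\tilde F|\le\Delta_{II},\qquad\|F^I-\tilde F\|\le2(3\eta)^{p+1}.$$

Define $\tilde K_p$ like $K_p$, with $\tilde F$ in place of $F^I$. In the next two displays, all factors refer to $\mathcal P_{p+1}$ within $I$. Put

$$C=M(\tilde F)(F^I-\tilde F)K(\tilde F)^{-1}.$$

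By (1), $M(\tilde F)$ and $K(\tilde F)$ are $\mathbb I+O(\eta)$, so $\|C\|=O((3\eta)^{p+1})$. Since $M(\tilde F)(\mathbb I-F^I)=(\mathbb I-C)K(\tilde F)$, uniqueness gives

$$K(F^I)=K(C)K(\tilde F).$$

Apply Lemma 3.1 to $C$ and sum over levels:

$$\sum_p\|K_p-\tilde K_p\|=\sum_pO\big(pL(3\eta)^{p+1}\big)=O(\eta^2L)=O(\eta).\tag{7}$$

*Step 3: All refinements together.* By (1), $|\tilde K_p-\mathbb I|\le\bar\Delta$. Moreover, $\tilde K_p-\mathbb I$ is supported on pairs of indices that share a cell of $\mathcal P_p$ but not of $\mathcal P_{p+1}$. These supports are disjoint for different $p$. Consequently

$$\sum_p|\tilde K_p-\mathbb I|\le\bar\Delta.$$

Any product of consecutive $\tilde K_p$'s thus differs from $\mathbb I$ by a matrix dominated by $\sum_{l\ge1}\bar\Delta^l$. Every such product is $\mathbb I+O(\eta)$ and has norm at most 2. Expanding $K_p=\tilde K_p+(K_p-\tilde K_p)$ and using (7), we get

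$$\|\cdots K_2K_1-\cdots\tilde K_2\tilde K_1\|\le2\Big(\prod_p(1+2\|K_p-\tilde K_p\|)-1\Big)=O(\eta).$$

This proves (6). ■

### D. Matching Upper Bound

Fix a $(k,\alpha,\beta)$-stream and a unit vector $\mathbf v\in\mathrm{span}\,V_T$. Write $\mathbf v=Z^\top\mathbf u$, where $\mathbf u\in\mathrm{span}\,U_T$ and $\|\mathbf u\|^2\le1/\lambda_k(T)$. Let $P_t=U_tU_t^\top$ and $Q_t=\mathbb I-P_t$.

*Lemma 3.8:* For $t\le t'$,

$$\|Q_tP_{t'}\|^2=\|Q_{t'}P_t\|^2\le\eta\lambda_k(t')/\lambda_k(t).$$

Moreover, $\mathrm{dist}(\Pi_t\mathbf v,\mathrm{span}\,V_t)\le\eta$.

*Proof:* The equality holds because the projections have equal rank. For the inequality, multiply $\lambda_k(t)P_t\preceq A_{t'}$ on both sides by $Q_{t'}$. The distance equals $\|\Pi_tZ^\top Q_t\mathbf u\|$, which is at most $\sqrt{\eta\lambda_k(t)}\,\|Q_tP_T\|\,\|\mathbf u\|\le\eta$. ■

**One Window.** Assume $\eta L\le\pi^2$, and put $\delta=L^{-2/3}$. A *window* is a time interval $[t_0,\tau]$ with $\lambda_a(t_0)\ge(1-\delta)\lambda_a(\tau)$ for all $a\le k$. For a window, write

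$$E=\Pi_\tau-\Pi_{t_0},\qquad\Lambda=\Lambda_\tau,\qquad V=V_\tau=[\mathbf v_1,\dots,\mathbf v_k],$$

$$\mu_a=\|E\mathbf v_a\|^2,\qquad z_a=\alpha\lambda_1(\tau)/\lambda_a(\tau)\le1.$$

*Lemma 3.9:* In a window, the following hold for every differentiable, increasing, concave $h$ on $(0,\infty)$ and every $a\le k$:

$$(1-4\eta)\sum_{c\le k}h'(\lambda_c(\tau))\lambda_c(\tau)\mu_c\le\sum_{c\le k}\big[h(\lambda_c(\tau))-h(\lambda_c(t_0))\big],\tag{8}$$

$$(1-4\eta)\lambda_k(\tau)\mu_k\le\lambda_k(\tau)-\lambda_k(t_0),\tag{9}$$

$$\mathrm{dist}(E\mathbf v_a,\mathcal X)\le\sin(z_a\phi)\sqrt{\mu_a}+O(\eta).\tag{10}$$

*Proof:* For any $\mathbf x$,

$$\|EZ^\top\mathbf x\|^2\ge(1-4\eta)\|EZ^\top P_\tau\mathbf x\|^2-\frac1{4\eta}\|EZ^\top Q_\tau\mathbf x\|^2.$$

Use this in $A_{t_0}=A_\tau-ZEZ^\top$, together with $\lambda_{k+1}(\tau)\le\eta\lambda_k(\tau)$. We obtain

$$A_{t_0}\preceq U_\tau\Lambda'U_\tau^\top+\tfrac12\lambda_k(\tau)Q_\tau,\qquad\Lambda'=\Lambda-(1-4\eta)\Lambda^{1/2}V^\top EV\Lambda^{1/2}.$$

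Since $\lambda_k(t_0)>\lambda_k(\tau)/2$, the $c$th eigenvalue of $\Lambda'$ is at least $\lambda_c(t_0)$ for each $c\le k$. In particular $\Lambda'_{kk}\ge\lambda_k(t_0)$, which is (9). By Jensen's inequality,

$$\sum_ch(\lambda_c(t_0))\le\mathrm{tr}\,h(\Lambda')\le\sum_ch(\Lambda'_{cc}).$$

Bounding each term by the tangent at $\lambda_c(\tau)$ gives (8). Taking $h=\ln$ shows $\|EV\|_F^2=O(\delta)$.

For (10), work on the first $n_{[\tau]}$ coordinates. Apply Proposition 3.7 to $\Pi_\tau G\Pi_\tau/\lambda_1(\tau)$, and keep its notation $N$, $F$ and $M(z)$. Since $M(z)(\mathbb I-F)$ is block upper triangular,

$$EM(z)\Pi_{t_0}=EM(z)F\Pi_{t_0}=O(\eta).\tag{11}$$

Thus $f(z)=E(M(z)-\mathbb I)V$ has Frobenius norm $O(\phi\sqrt\delta+\eta)=O(\phi\sqrt\delta)$ on $|z|\le3$. The numbers $g_t$ of Lemma 3.3 satisfy $\sum_tg_t^2=O(\phi^2\delta)$.

Fix $t\in(t_0,\tau]$, and put

$$C=V^\top V_t,\qquad\Gamma=\Lambda C\Lambda_t^{-1},\qquad z_{t,c}=\alpha\lambda_1(\tau)/\lambda_c(t)\le2.$$

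The eigenvector equation at time $t$ reads

$$(\mathbb I-z_{t,c}\Pi_tN\Pi_t/\alpha)V_t\mathbf e_c=\Pi_tV\Gamma\mathbf e_c.$$

It follows that

$$X_t\mathbf e_c=E_tM(z_{t,c})V\Gamma\mathbf e_c,\qquad\Pi_tV\Gamma=V_t+O(\eta).\tag{12}$$

Multiply the second identity by $V^\top$ and use $V^\top\Pi_tV=\mathbb I+O(\delta)$. This gives $\Gamma=C+O(\delta)$. Multiplying it by $V_t^\top$ instead gives $C^\top\Gamma=\mathbb I+O(\eta)$, so $\Gamma^{-1}=C^\top+O(\eta)$.

By definition, $z_a\Gamma_{ac}=z_{t,c}C_{ac}$. Hence $(z_{t,c}-z_a)C_{ac}=O(\delta)$, and so $(z_{t,c}-z_a)(\Gamma^{-1})_{ca}=O(\delta)$. The first identity in (12) now gives

$$X_t\Gamma^{-1}\mathbf e_a-E_tM(z_a)\mathbf v_a=\sum_c(\Gamma^{-1})_{ca}\,E_t\big(f(z_{t,c})-f(z_a)\big)\Gamma\mathbf e_c=O(\delta g_t).$$

Summing squares over $t$ shows that $EM(z_a)\mathbf v_a$ is within $O(\phi\delta^{3/2})=O(\eta)$ of $\mathcal X$. By (11) and lower triangularity, so is $M(z_a)E\mathbf v_a$. Part 2 of Proposition 3.7, with $\mathbf x=E\mathbf v_a$, proves (10). ■

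**Assembling the Windows.** Inequalities (8) and (9) telescope over the stream, which lets us add up the errors in (10).

*Theorem 3.10:* Every $(k,\alpha,\beta)$-stream has $\mathrm{err}\le(1+o(1))\sqrt{2k}\,\phi$. For $k=2$,

$$\mathrm{err}^2\le(1+o(1))\big(\sin^2\phi+4\alpha\phi^2\big).$$

For $k=2$ there is also a decoder with the following property. If labels $\boldsymbol\sigma\in\{\pm1\}^n$ are such that the final second eigenvector is within $\epsilon$ of $\pm\boldsymbol\sigma/\sqrt n$, then its expected misclassification rate is at most $\frac12(\mathrm{err}+\epsilon)^2$.

*Proof:* Since $\mathrm{err}\le1$, we may assume $\eta L\le\pi^2$ for the first two claims. If $\lambda_1(t)<\beta^3\lambda_1(T)$, then $\|\Pi_t\mathbf v\|^2\le\beta^3/\alpha\le\eta^2$. So these early batches contribute at most $\eta$ to the distance.

At the remaining times, the top $k$ eigenvalues lie in $[\beta^4\lambda_1(T),\lambda_1(T)]$. Greedy splitting therefore divides these times into $O(L/\delta)$ windows. The first batch of each window contributes at most $\eta$, by Lemma 3.8.

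In a window, put $x_a=\lambda_a(\tau)/\lambda_k(T)$. By Lemma 3.8, $\Pi_\tau\mathbf v=V\mathbf c+O(\eta)$, where $\mathbf c=V^\top\mathbf v=\Lambda^{1/2}U_\tau^\top\mathbf u$. This vector satisfies $\|\mathbf c\|\le1$ and $\sum_ac_a^2/x_a\le1$. By (10) and Cauchy–Schwarz,

$$\mathrm{dist}(E\mathbf v,\mathcal X)\le\Big(\sum_ax_a\mu_a\sin^2(z_a\phi)\Big)^{1/2}+O(\eta).$$

The $O(\eta)$ terms add in squares to $O(\eta\sqrt{L/\delta})=O(\phi L^{-1/6})$. Hence

$$\mathrm{dist}(\mathbf v,\mathcal X)\le\Big(\sum_{\text{windows}}\sum_ax_a\mu_a\sin^2(z_a\phi)\Big)^{1/2}+o(\phi).\tag{13}$$

Since $\alpha\lambda_1(\tau)\le\lambda_k(T)$, we have $z_a\le\min\{1,1/x_a\}$. For $\gamma>0$, let

$$h_\gamma(\lambda)=\int_0^{\lambda/\lambda_k(T)}\min\{\gamma^2,x^{-2}\}\,dx.$$

This function is increasing, concave, and takes values in $[0,2\gamma]$. Summing (8) with $h=h_\gamma$ gives

$$\sum_{\text{windows}}\sum_ax_a\mu_a\min\{\gamma^2,x_a^{-2}\}\le\frac{2k\gamma}{1-4\eta}.\tag{14}$$

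Taking $\gamma=1$ and using $\sin x\le x$ in (13) proves the general bound.

For $k=2$, the terms of (13) with $a=2$ sum to at most $\sin^2\phi/(1-4\eta)$, by (9). For $a=1$ we have $z_1=\alpha\le1/x_1$. By (14) with $\gamma=\alpha$, those terms sum to at most $4\alpha\phi^2/(1-4\eta)$.

For the decoder, let $\mathbf v$ be the final second eigenvector, and name the clusters so that $\|\mathbf v-\boldsymbol\sigma/\sqrt n\|\le\epsilon$. The decoder can compute the projection $\hat{\mathbf v}$ of $\mathbf v$ onto $\mathcal X$, because

$$X_t^\top\mathbf v=\Lambda_t^{-1/2}U_t^\top(A_t-A_{t-1})\mathbf u.$$

For point $p$, put $x=\sqrt n\,\hat v_p$. Output the sign of $x$ (say $+1$ if $x=0$), flipped with probability $\frac12\max\{0,1-|x|\}^2$. For either value of $\sigma_p$, the error probability is at most $\frac12(x-\sigma_p)^2$. Averaging over $p$ gives $\frac12\|\hat{\mathbf v}-\boldsymbol\sigma/\sqrt n\|^2\le\frac12(\mathrm{err}+\epsilon)^2$. ■

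For $k=2$ and $\alpha\to0$, Theorems 3.6 and 3.10 agree. The worst-case embedding error is $(1+o(1))\sin\phi$. Among streams whose final second eigenvector is within $O(1/L)$ of the normalized labels, the minimax misclassification rate is $\frac12\sin^2\phi+o(1)$. In particular, if $\beta\ln(1/\beta)/\alpha$ is held at a constant $c$, a decoder can guarantee a constant advantage over guessing exactly when $c<\pi^2$.

### E. Lazy Updates

Split time greedily into maximal epochs $[t_i,\tau_i]$ with $\lambda_k(\tau_i)\le2\lambda_k(t_i)$. Embed every batch of epoch $i$ with the same basis, as $E_tZ^\top U_{t_i}$. This is an online rule, and it still keeps $k$ numbers per point.

*Theorem 3.11:* On every $(k,\alpha,\beta)$-stream, the best linear realignment of these embeddings has error $O(\eta)$, with an absolute constant.

*Proof:* We may assume $\eta\le1/4$. Let there be $q$ epochs, and put $x_i=\lambda_k(\tau_i)$. These numbers are nondecreasing, and $x_{i+2}\ge2x_i$.

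By Lemma 3.8, $\|Q_{\tau_i}P_{t_i}\|^2\le2\eta\le1/2$. So there is $\mathbf u_i\in\mathrm{span}\,U_{t_i}$ with $P_{\tau_i}\mathbf u_i=P_{\tau_i}\mathbf u$ and $\|Q_{\tau_i}\mathbf u_i\|\le2\sqrt\eta\,\|\mathbf u\|$. Applying the same lemma between consecutive epochs gives

$$\|Q_{\tau_i}\mathbf u\|\le\|\mathbf u\|\sum_{l=i}^{q-1}\sqrt{\eta\,x_{l+1}/x_l}.$$

On epoch $i$, approximate $\mathbf v=Z^\top\mathbf u$ by $Z^\top\mathbf u_i$. The error there is at most

$$\sqrt{\eta x_i}\,\|Q_{\tau_i}(\mathbf u-\mathbf u_i)\|\le\eta\Big(2\sqrt{\frac{x_i}{x_q}}+\sum_{l=i}^{q-1}\sqrt{\frac{x_i}{x_l}\cdot\frac{x_{l+1}}{x_q}}\Big)=O\big(\eta(1+q-i)2^{-(q-i)/4}\big).$$

Sum over $i$. ■

At $\alpha=\beta L/\pi^2$, lazy updates thus have embedding error $O(1/L)$ on every $(2,\alpha,\beta)$-stream. Updating after each batch has error $1-o(1)$ on the stream of Theorem 3.6.

## IV. Discussions

We compare these results with the closest earlier work and state their scope.

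**Streaming Spectral Embedding.** Theorem 3.6 does not contradict the guarantee in [1]. It shows that even an error-free version of that guarantee does not yield an embedding of the whole stream. Arrival embeddings also occur in recent incremental diffusion maps [8], where embedding old points again requires keeping their kernel rows. Zhang [9] proves a one-pass memory lower bound, quadratic in the dimension, for the trace of the normalized cosine affinity matrix. That obstacle comes from unknown final degrees, which play no role in our example.

**Streaming and Online PCA.** The closest analysis we know is that of Price and Xun [10, Lemma 2.5]. They bound the cumulative error of Oja's moving iterate on the arriving points, with a loss of $\log n$ in norm. They show that the underlying chaining inequality is tight. Our results concern exact eigenvectors of nonnegative kernels. In this setting the dependence on $n$ disappears, and for two clusters the constant is attained by an actual stream.

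Online PCA [11] controls reconstruction error by enlarging the embedding dimension, and consistent low-rank approximation [12] bounds the movement of the basis. Doubling schedules are standard in this area. The new point in Section III-E is that such a schedule is provably more accurate in the worst case than updating at every step.

**Triangular Truncation.** The logarithmic norm of triangular truncation, its sharp constant, and the role of the Hilbert matrix are classical [4], [5], [13]. So is the logarithmic sensitivity of Cholesky factors [14], [15]. Lemmas 3.1 and 3.2 adapt these ideas. Lemma 3.4 is a finite version of the gain–phase relation for minimum-phase filters. Those bounds depend on the matrix size. We have not found the size-free Proposition 3.7, or the resulting clustering threshold, in earlier work.

**Scope.** The lower bound is for two clusters and the cosine kernel. It restricts methods that represent points by their arrival embeddings, and it is not a memory lower bound for arbitrary algorithms. The upper bounds assume exact eigenvectors and unrestricted realignment. They compare with the frozen-degree matrix, as in [1], and so do not include sketching or degree errors.

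The examples with constant error have a small second eigenvalue, $\alpha=O(\beta\ln(1/\beta))$. Theorem 3.10 shows that this is unavoidable. All sharp constants are asymptotic, and we make no claim about particular datasets.

## V. Conclusion

We determined the asymptotic worst-case accuracy of embedding points on arrival and realigning them later, for two clusters under a nonnegative positive semidefinite kernel. A large eigenvalue ratio is not sufficient. As $\beta\to0$, the worst-case error vanishes exactly when $\beta\ln(1/\beta)/\alpha\to0$, and the clustering reaches chance level at $\alpha=\beta\ln(1/\beta)/\pi^2$. Lazy basis updates remove the logarithm from the embedding error. The sharp constant for more than two clusters remains open.
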